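\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{asmA}{Assumption A}
\newtheorem*{asmB}{Assumption B}
\newtheorem*{asmC}{Assumption C}
\newtheorem*{asmCp}{Assumption C$'$}
\newtheorem*{asmD}{Assumption D}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\opt}{^\star}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Sharp delay conditions for asynchronous\\ stochastic convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how heavy-tailed the delays in a lock-free stochastic gradient method can be before its averaged iterate loses the optimal limit distribution. Suppose the gradient noise has two moments and the delays may depend on the samples. Then a bound $\Psi(l)$ on the probability of a delay of at least $l$ guarantees the optimal central limit theorem if and only if $\Psi(l)=O(1/l)$. In particular, a bounded mean delay suffices, with the same polynomial stepsizes as in the serial theory. The theorem of Duchi, Chaturapruek and R\'e requires more than three moments of the delay and a smaller range of stepsizes. When the noise has more moments, heavier tails are admissible, and we find the exact thresholds for both the tail exponent and the stepsize exponent.
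\end{abstract}

\section{Introduction}

Consider the problem
\begin{equation}\label{eq:problem}
\mathop{\rm minimize}_{x\in\R^d}\ f(x):=\E[F(x;W)],
\end{equation}
in which $W$ has distribution $P$ and each $F(\cdot\,;w)$ is convex. Ruppert~\cite{Ruppert} and Polyak and Juditsky~\cite{PJ} showed that averaging the iterates of the serial stochastic gradient method gives an asymptotically normal estimate of the minimizer, with the optimal covariance.

This paper concerns the lock-free version of the method, modeled on \textsc{Hogwild!}~\cite{Niu}. Several processors share a vector $x$ and a counter. Without waiting for the others, each one repeatedly
\begin{enumerate}
\item[(i)] reads $x$ and takes the next value $k$ of the counter;
\item[(ii)] draws $W_k\sim P$ and evaluates $g_k=\nabla F(x;W_k)$ at the vector it read;
\item[(iii)] subtracts $\alpha_k g_k$ from the shared vector, one coordinate at a time.
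\end{enumerate}
Throughout, $\alpha_k=\alpha k^{-\beta}$ with $\alpha>0$ and $\beta\in(\frac12,1)$. Duchi, Chaturapruek and R\'e~\cite[Theorem 1]{DCR} obtain the serial central limit theorem for this procedure when the delays have bounded $\tau$th moments and $\beta>\frac12+\frac1{\tau-1}$. This range is empty unless $\tau>3$, and for every finite $\tau$ it is smaller than the serial range. We ask which restrictions on delays and stepsizes are actually needed.

\subsection{Main results and outline}

Let $M_k$ be the delay of the $k$th gradient. Theorem~\ref{thm:main} shows that the tail bound $\P(M_k\ge l)=O(1/l)$ suffices, with no loss in the range of stepsizes. The bound allows infinite mean delays. It holds automatically when the delays are identically distributed and boundedly many gradients are outstanding at a time (Corollary~\ref{cor:proc}).

Theorem~\ref{thm:heavy} treats gradient noise with $s\ge2$ moments and delay tails $O(l^{-\tau})$ with $\tau\le1$. It gives the optimal limit when $\tau\ge s/(2s-2)$ and $\beta$ exceeds an explicit value $\beta\opt(\tau,s)$. For an objective with a Lipschitz Hessian, the conditions compare as follows.
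\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
 & Noise moments & Delays & Stepsize exponent\\ \hline
Duchi et al.~\cite{DCR} & 2 & $\tau$th moment, $\tau>3$ & $\beta>\frac12+\frac1{\tau-1}$\\
Theorem~\ref{thm:main} & 2 & tail $O(1/l)$ & $\beta>\frac12$\\
Theorem~\ref{thm:heavy} & 4 & tail $O(l^{-\tau})$, $\frac23\le\tau\le1$ & $\beta>\frac{2}{1+3\tau}$\\
Theorem~\ref{thm:heavy} & all & tail $O(l^{-\tau})$, $\frac12<\tau\le1$ & $\beta>\frac{5-\tau}{4+4\tau}$\\ \hline
\end{tabular}
\end{center}
Theorem~\ref{thm:lower} shows that both thresholds are exact. With any heavier tail, or with $\beta<\beta\opt(\tau,s)$, the average can fail to converge at rate $n^{-1/2}$ at all.

Section~\ref{sec:main} states the positive results, including a version for nonlinear equations from which the others follow. Section~\ref{sec:lower} states the converse. The proofs are in Section~\ref{sec:proofs}, with technical lemmas proved in the appendix.

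\subsection{Related work}

The closest work is~\cite{DCR}, whose algorithm and delay model we use. Its proof bounds all sufficiently late delays by a power of the iteration number, and then treats every gradient as if it had this worst delay. That step produces the restrictions on $\tau$ and $\beta$. We know of no later central limit theorem for this procedure under weaker delay conditions, and of no converse.

Most other analyses bound the expected error up to constant factors. Agarwal and Duchi~\cite{AD}, Arjevani et al.~\cite{Arjevani} and Stich and Karimireddy~\cite{SK} show that delay affects only lower-order terms for smooth problems. Cohen et al.~\cite{Cohen}, Koloskova et al.~\cite{Koloskova} and Mishchenko et al.~\cite{Mishchenko} replace the maximum delay by the average delay or the number of processors. Their sharpest bounds for smooth problems discard or downweight stale gradients, and take the delays to be independent of the samples. Dahan et al.~\cite{Dahan} allow sample-dependent delays, using momentum methods and bounded gradients. These results do not identify a limit distribution. Convergence under large unbounded delays is studied by Zhou et al.~\cite{Zhou} and Redder et al.~\cite{Redder}. The latter prove almost sure convergence when the age of the information has any positive moment, using stepsizes $O(1/k)$ if the order of that moment is at most one. They do not address efficiency.

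We borrow several devices. Comparison with a sequence that contains all computed gradients goes back to Bertsekas and Tsitsiklis~\cite[Chapter 7.8]{BT} and is central to~\cite{DCR,Mania}. Linearization and summation by parts follow~\cite{PJ}. Rescaling by a running maximum to prove stability appears in~\cite{Tsitsiklis,Redder}. The relation between mean delay and the number of outstanding gradients is Little's law, which was used in this setting in~\cite{Koloskova}. The tail exponent $\frac12$ also arises for bandits with bounded delayed rewards~\cite{Manegueu}. The new ingredients here are a multiscale bound on the gradients that a delay process can select (Lemma~\ref{lem:window}), a bound on their effect on the iterates (Lemma~\ref{lem:energy}), and the matching constructions.

\paragraph{Notation}
We write $\norm{\cdot}$ for the Euclidean norm and its operator norm, $\norm{X}_{L^s}=(\E\norm{X}^s)^{1/s}$, and $\bar x_n=\frac1n\sum_{k\le n}x_k$. For a sequence $z=(z_k)$ of vectors, $\norm{z}_{p,n}=(\sum_{k\le n}\norm{z_k}^p)^{1/p}$, where $n=\infty$ is allowed. Positive constants $c,C$ may change between occurrences. The relation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. The symbols $O_P$ and $o_P$ have their usual meanings.

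\section{Main results}\label{sec:main}

Let $x_k$ be the vector read in iteration $k$, with $x_1$ deterministic. As in~\cite{DCR},
\begin{equation}\label{eq:iter}
x_k=x_1-\sum_{i<k}\alpha_iE^{ki}g_i,\qquad g_i=\nabla F(x_i;W_i),
\end{equation}
where the diagonal $0$--$1$ matrix $E^{ki}$ records which coordinates of update $i$ are present in $x_k$. There is a filtration $(\F_k)_{k\ge0}$ such that $E^{ki}$ is $\F_{k-1}$-measurable, while $W_k\sim P$ is $\F_k$-measurable and independent of $\F_{k-1}$. The delay of gradient $i$ is
\[
M_i=\min\{l\ge1: E^{ki}=I\text{ for all }k\ge i+l\},
\]
and gradient $i$ is \emph{pending} at time $k$ if $i<k<i+M_i$. The serial method has $M_i\equiv1$. Delays may depend on each other and on the samples; in particular, $M_i$ may depend on $W_i$.

Our assumption on the delays has a parameter $\tau\in(0,1]$.

\begin{asmA}
There are constants $M,K<\infty$ such that:
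\begin{enumerate}
\item[(i)] $\P(M_k\ge l)\le Ml^{-\tau}$ for all $k,l\ge1$;
\item[(ii)] either each diagonal entry of $E^{ki}$ changes value at most $K$ times as $k$ increases, for every $i$, or $\P(M_k\ge l)\le Ml^{-2}$ for all $k,l\ge1$.
\end{enumerate}
\end{asmA}

Call the updates \emph{persistent} if $E^{ki}$ is nondecreasing in $k$, so that a coordinate stays incorporated once it has been incorporated. Then (ii) holds with $K=1$. Part (ii) also covers inconsistent reads by $p$ processors that take their index after reading (the labeling of~\cite{Leblond}). Indeed, after a coordinate is written, only the reads then in progress can miss it, so we may take $K=2p+1$. Because of the second alternative in (ii), the delay assumption of~\cite{DCR} implies Assumption~A with $\tau=1$.

\subsection{Asynchronous convex optimization}

The assumptions on the problem have parameters $s\in[2,\infty)$ and $\gamma\in(0,1]$.

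\begin{asmB}
The gradient $\nabla f(x)=\E[\nabla F(x;W)]$ is Lipschitz, $f$ has a minimizer $x\opt$, and $H=\nabla^2f(x\opt)\succ0$. Moreover $\norm{\nabla F(x\opt;W)}_{L^s}<\infty$, and for all $x$,
\begin{align}
\norm{\nabla F(x;W)-\nabla F(x\opt;W)}_{L^s}&\le C\norm{x-x\opt},\notag\\
\norm{\nabla f(x)-H(x-x\opt)}&\le C\norm{x-x\opt}^{1+\gamma}.\label{eq:holder}
\end{align}
\end{asmB}

We also need one of two global conditions.

\begin{asmC}
The function $f$ is strongly convex on $\R^d$.
\end{asmC}
\begin{asmCp}
We have $\sup_x\norm{\nabla F(x;W)}_{L^s}<\infty$.
\end{asmCp}

For $s=2$ and $\gamma=1$ these are the conditions used in~\cite{DCR}. Theorem~1 there is stated for $f$ twice continuously differentiable near $x\opt$, but its proof invokes~\eqref{eq:holder} with $\gamma=1$. A condition of this kind is needed even without delays (Appendix~\ref{app:holder}), so we state it explicitly. Since $\nabla f$ is Lipschitz, it restricts $f$ only near $x\opt$. Let $\Sigma$ be the covariance matrix of $\nabla F(x\opt;W)$.

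\begin{theorem}\label{thm:main}
Suppose Assumption~A holds with $\tau=1$, and Assumption~B and one of Assumptions~C and~C$'$ hold with $s=2$. For every $\beta\in(\frac1{1+\gamma},1)$, the iterates~\eqref{eq:iter} converge to $x\opt$ almost surely, and
\begin{equation}\label{eq:clt}
\sqrt n(\bar x_n-x\opt)=-\frac1{\sqrt n}\sum_{k=1}^nH^{-1}\nabla F(x\opt;W_k)+o_P(1)\ \xrightarrow{d}\ \mathsf N(0,H^{-1}\Sigma H^{-1}).
\end{equation}
\end{theorem}

For $\gamma=1$ the range of $\beta$ is all of $(\frac12,1)$. The leading term in~\eqref{eq:clt} does not involve the delays, so asynchronous and serial runs on the same samples give averages that differ by $o_P(n^{-1/2})$. A Taylor expansion also gives $n(f(\bar x_n)-f(x\opt))\xrightarrow{d}\frac12Z^\top HZ$, where $Z$ is the Gaussian limit in~\eqref{eq:clt}.

The exponent $\tau=1$ is the one that a fixed machine supplies. With $p$ processors whose reads are instantaneous, updates are persistent and at most $p$ gradients are pending at any time.

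\begin{corollary}\label{cor:proc}
Suppose updates are persistent and at most $p$ gradients are pending at any time. Then Theorem~\ref{thm:main} holds without Assumption~A if either the $M_k$ are identically distributed, or $M_k\le Ck$ for all $k$ and some constant $C$.
\end{corollary}

Higher moments of the noise allow heavier delays. Define
\begin{equation}\label{eq:params}
\theta=1-\frac1s,\qquad
\nu=\min\Big\{2\theta,\frac3{1+\tau}\Big\},\qquad
\beta\opt(\tau,s)=\frac{\nu-\frac12}{\nu(1+\tau)-1}.
\end{equation}
If $\frac1{2\theta}\le\tau\le1$, then $\nu\ge1$ and $\tau>\frac12$, and hence $\frac1{1+\tau}\le\beta\opt(\tau,s)<1$.

\begin{theorem}\label{thm:heavy}
Suppose Assumptions~A and~B and one of Assumptions~C and~C$'$ hold, with $\gamma=1$ and $\frac1{2\theta}\le\tau\le1$. For every $\beta\in(\beta\opt(\tau,s),1)$, the iterates converge to $x\opt$ almost surely and satisfy~\eqref{eq:clt}.
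\end{theorem}

\subsection{Examples}

We revisit the two examples of~\cite{DCR}. In both, $W=(a,b)$, and we assume $\E[aa^\top]\succ0$ and $\E\norm{a}^{2s}<\infty$.

\paragraph{Linear regression}
Let $F(x;W)=\frac12(\langle a,x\rangle-b)^2$ with $\E|b|^{2s}<\infty$. Then $f$ is a strongly convex quadratic and $\nabla F(\cdot\,;W)$ is $\norm{a}^2$-Lipschitz, so Assumptions~B and~C hold with $\gamma=1$. Taking $s=2$, any delays satisfying Assumption~A with $\tau=1$ give the limit law of ordinary least squares, for every $\beta\in(\frac12,1)$.

\paragraph{Logistic regression}
Let $F(x;W)=\log(1+e^{-b\langle a,x\rangle})$ with $b=\pm1$, and suppose $f$ has a minimizer. The first three derivatives of $F$ are bounded by $\norm a$, $\norm a^2$ and $\norm a^3$. Hence Assumptions~B and~C$'$ hold with $\gamma=1$. If $a$ has all moments, we may take $s$ large. For instance, $\beta=\frac34$ then gives~\eqref{eq:clt} under Assumption~A with any $\tau>\frac12$.

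\subsection{Extension to nonlinear problems}

Both theorems follow from a result on solving $R(x)=0$, where $R(x)=\E[G(x;W)]$. The iteration is~\eqref{eq:iter} with $g_i=G(x_i;W_i)$.

\begin{asmD}
The map $R$ is Lipschitz and $R(x\opt)=0$. There are $s\in[2,\infty)$, $\gamma\in(0,1]$, $\kappa\in\{0,1\}$, $\lambda>0$ and a matrix $H$ such that, for all $u\in\R^d$,
\begin{align*}
\langle u,R(x\opt+u)\rangle&\ge\lambda\min\{\norm u^2,\norm u^{1+\kappa}\},\\
\norm{R(x\opt+u)-Hu}&\le C\norm u^{1+\gamma},\\
\norm{G(x\opt+u;W)}_{L^s}&\le C(1+\norm u)^\kappa,\\
\norm{G(x\opt+u;W)-G(x\opt;W)}_{L^s}&\le C\norm u.
\end{align*}
\end{asmD}

The first two inequalities imply $\langle u,Hu\rangle\ge\lambda\norm u^2$, although $H$ need not be symmetric. Unlike~\cite[Theorem 2]{DCR}, we use only the squared Euclidean norm as a Lyapunov function.

\begin{theorem}\label{thm:nonlinear}
Suppose Assumptions~A and~D hold with $\frac1{2\theta}\le\tau\le1$. Let $\beta\in(\frac1{1+\tau},1)$, and put
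\[
\delta=\beta(1+\tau)-1,\qquad \eta=\max\{1-\beta,\ \beta-\nu\delta\}.
\]
Then $x_n\to x\opt$ almost surely, and $\sum_{k\le n}\norm{x_k-x\opt}^2=O_P(n^{\eta+\epsilon})$ for every $\epsilon>0$. If also $\eta<\frac\gamma{1+\gamma}$, then
\[
\sqrt n(\bar x_n-x\opt)=-\frac1{\sqrt n}\sum_{k=1}^nH^{-1}G(x\opt;W_k)+o_P(1).
\]
\end{theorem}

\section{Lower bounds}\label{sec:lower}

Neither the tail condition nor the threshold $\beta\opt$ can be relaxed.

\begin{theorem}\label{thm:lower}
Fix $s\in[2,\infty)$, $\alpha>0$ and $\beta\in(\frac12,1)$. Let $\Psi:\{1,2,\dots\}\to(0,1]$ be nonincreasing with $\Psi(1)=1$, and suppose that either
\begin{enumerate}
\item[(a)] $\sup_l l^{1/(2\theta)}\Psi(l)=\infty$, or
\item[(b)] $\Psi(l)=l^{-\tau}$ with $\frac1{2\theta}\le\tau<1$, and $\beta<\beta\opt(\tau,s)$.
\end{enumerate}
Then there are a one-dimensional problem satisfying Assumptions~B and~C with $\gamma=1$, and persistent updates with $\P(M_k\ge l)\le\Psi(l)$ for all $k,l$, such that $\sqrt n(\bar x_n-x\opt)$ is not tight. In case (a), the losses are quadratic and $M_k$ is a fixed function of $W_k$, so the delays are i.i.d.
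\end{theorem}

Take $s=2$, $\gamma=1$ and any $\beta\in(\frac12,1)$. Theorems~\ref{thm:main} and~\ref{thm:lower}(a) together say that \emph{a tail bound $\Psi$ guarantees~\eqref{eq:clt}, for all such problems and all persistent updates, if and only if $\Psi(l)=O(1/l)$.}

The two cases have different causes. In (a), large gradients of one sign are slow, and those still missing at time $n$ outweigh the sampling error. In (b), occasional bursts of delays push the iterates away from $x\opt$, and the nonlinearity of $\nabla f$ turns these excursions into a bias.

\section{Proofs}\label{sec:proofs}

We first record three elementary facts. Fix $c>0$ and put $\phi_{k,j}=\exp(-c(k^{1-\beta}-j^{1-\beta}))$ for $j\le k$. For every real $a$,
\begin{equation}\label{eq:kernel}
\sum_{j\le k}\phi_{k,j}\,j^a\lesssim k^{a+\beta},\qquad
\sum_{k\ge j}\phi_{k,j}\,k^a\lesssim j^{a+\beta}.
\end{equation}
To see this, use $\phi_{k,j}\le\exp(-c'(k-j)k^{-\beta})$ when $k\le2j$, and $\phi_{k,j}\le\exp(-c'k^{1-\beta})$ when $k>2j$.

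Next, suppose nonnegative numbers satisfy $a_{k+1}\le(1-\alpha_k/2)a_k+b\alpha_k^{1+t}$ for $k\ge k_0$. Unrolling the recursion and using~\eqref{eq:kernel} gives, for a suitable $c$,
\begin{equation}\label{eq:chung}
a_k\le C(\phi_{k,k_0}a_{k_0}+b\alpha_k^t),\qquad C=C(\alpha,\beta,t).
\end{equation}

Finally, every sequence $(w_k)$ satisfies
\begin{equation}\label{eq:parts}
\sum_{k=a}^b\frac{w_{k+1}-w_k}{\alpha_k}
=\frac{w_{b+1}}{\alpha_b}-\frac{w_a}{\alpha_a}-\sum_{k=a+1}^b\Big(\frac1{\alpha_k}-\frac1{\alpha_{k-1}}\Big)w_k,
\end{equation}
where $0\le\alpha_k^{-1}-\alpha_{k-1}^{-1}\lesssim k^{\beta-1}$.

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:heavy}}

Take $G=\nabla F$. Assumptions~B and~C give Assumption~D with $\kappa=1$. Under Assumptions~B and~C$'$ we take $\kappa=0$, and only the first inequality needs checking. For a unit vector $u$, the function $t\mapsto\langle u,\nabla f(x\opt+tu)\rangle$ is nondecreasing. By~\eqref{eq:holder} it is at least $ct$ for small $t\ge0$, uniformly in $u$. It is therefore at least $\lambda\min\{t,1\}$ for some $\lambda>0$, as required.

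If $\tau=1$ and $s=2$, then $\nu=1$ and $\eta=1-\beta$. The conditions on $\beta$ in Theorem~\ref{thm:nonlinear} thus reduce to $\beta>\frac1{1+\gamma}$. In the setting of Theorem~\ref{thm:heavy}, the inequality $\beta>\beta\opt$ is equivalent to $\beta-\nu\delta<\frac12$, and it implies $\beta>\frac1{1+\tau}\ge\frac12$. Hence $\eta<\frac12$. In both cases Theorem~\ref{thm:nonlinear} gives almost sure convergence and the expansion in~\eqref{eq:clt}. The central limit theorem for i.i.d.\ vectors completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:nonlinear}}

Translate so that $x\opt=0$. Define
\[
y_k=x_1-\sum_{i<k}\alpha_ig_i,\qquad
e_k=x_k-y_k=\sum_{i<k}\alpha_i(I-E^{ki})g_i,
\]
and write $g_k=Hx_k+r_k+\xi_k$, where $r_k=R(x_k)-Hx_k$ and $\xi_k=g_k-R(x_k)$. The $\xi_k$ are martingale differences. Let $\Phi_{k,j}=\prod_{l=j}^{k-1}(I-\alpha_lH)$, with $\Phi_{j,j}=I$, and define two operators on sequences by
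\[
(\A z)_k=\sum_{j<k}\alpha_j\Phi_{k,j+1}z_j,\qquad \Q z=z-H\A z.
\]
We have $y_{k+1}=(I-\alpha_kH)y_k-\alpha_k(He_k+r_k+\xi_k)$, and $H$ commutes with each $\Phi_{k,j}$. Therefore
\begin{equation}\label{eq:decomp}
x=v-\A\xi-\A r+\Q e,\qquad v_k=\Phi_{k,1}x_1.
\end{equation}

\paragraph{Outline of proof}
The delay error enters~\eqref{eq:decomp} through $\Q e$, and we estimate this sequence rather than $e$. The distinction matters because the iteration compensates for a missing gradient in about $1/\alpha_k$ steps, however long that gradient stays pending. Lemma~\ref{lem:linear} collects properties of the two operators. Lemma~\ref{lem:window} bounds the gradients whose delays have a given order of magnitude. It yields almost sure convergence (Lemma~\ref{lem:as}) and a bound on $\norm{\Q e}_{2,n}$ (Lemma~\ref{lem:energy}), which controls the nonlinear remainder. Lemma~\ref{lem:mean} handles the sum of $\Q e$ itself. The five lemmas are proved in Appendix~\ref{app:lemmas}.

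\begin{lemma}\label{lem:linear}
We have $\norm v_{1,\infty}<\infty$, and the following hold.
\begin{enumerate}
\item[(a)] For $p\in\{1,2\}$ and all $n$ and $z$, $\norm{\A z}_{p,n}+\norm{\Q z}_{p,n}\le C\norm z_{p,n}$.
\item[(b)] If $z$ is a martingale difference sequence with bounded second moments, then $\E\norm{(\A z)_k}^2\lesssim\alpha_k$ and $\sum_{k\le n}(\Q z)_k=o_P(\sqrt n)$.
\item[(c)] If the $z_k$ are integrable and $\E\norm{z_k}=o(k^{1/2-\beta})$, then $\sum_{k\le n}(\Q z)_k=o_P(\sqrt n)$.
\end{enumerate}
\end{lemma}

To normalize the gradients, let $\rho_k=\max\{1,\norm{x_1},\dots,\norm{x_k}\}$, which is $\F_{k-1}$-measurable. By Assumption~D there is a constant $C_0$ such that
\begin{equation}\label{eq:Z}
Z_k:=\frac{\norm{g_k}}{C_0\rho_k^\kappa}\quad\text{satisfies}\quad\E[Z_k^s\mid\F_{k-1}]\le1.
\end{equation}
In this proof, $m$ and $D$ range over $\{1,2,4,\dots\}$. Sort the indices into classes
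\[
I_{m,D}=\{i: m\le i<2m,\ D\le M_i<2D\}.
\]
Given $m$ and $D$, split $[m,2m)$ into consecutive \emph{windows} $J$ of length $\min\{D,m\}$, and set
\[
S_J=\sum_{i\in J\cap I_{m,D}}Z_i,\qquad T_{m,D}=\sum_JS_J^2,\qquad \Lambda_{m,D}=\max\{m,D\}^\beta.
\]
We write $X\lessapprox Y$ if, for every $\epsilon>0$, there is an almost surely finite $C_\epsilon$ such that $X\le C_\epsilon m^\epsilon Y$ for all $m$, $D$ and $J$ under consideration.

\begin{lemma}\label{lem:window}
The number of $D$ with $I_{m,D}\ne\emptyset$ is $\lessapprox1$. Moreover,
\[
T_{m,D}\lessapprox m^{2/(1+\tau)}\qquad\text{and}\qquad
\alpha_m^2\min\{D,\Lambda_{m,D}\}\,T_{m,D}\lessapprox m^\eta.
\]
\end{lemma}

\begin{lemma}\label{lem:as}
Almost surely, $x_k\to0$.
\end{lemma}

\begin{lemma}\label{lem:energy}
For every $\epsilon>0$, almost surely $\norm{\Q e}_{2,n}^2=O(n^{\eta+\epsilon})$.
\end{lemma}

Let $g_k'$ and $\xi_k'$ be $g_k$ and $\xi_k$ multiplied by $\ind{\norm{x_k}\le1}$, and let $e_k'=\sum_{i<k}\alpha_i(I-E^{ki})g_i'$.

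\begin{lemma}\label{lem:mean}
The variables $\norm{g_k'}^s$ are uniformly integrable, and $\E\norm{e_k'}=o(k^{1/2-\beta})$.
\end{lemma}

We now combine the lemmas. All delays are finite almost surely. By Lemma~\ref{lem:as}, the sequences $\xi-\xi'$ and $e-e'$ therefore have finitely many nonzero terms. By Lemma~\ref{lem:linear}(a), their images under $\A$ and $\Q$ are absolutely summable. Applying Lemma~\ref{lem:linear}(b) to $\xi'$ and Lemma~\ref{lem:linear}(c) to $e'$ gives
\begin{equation}\label{eq:three}
\norm{\A\xi}_{2,n}^2=O_P(n^{1-\beta}),\qquad
\sum_{k\le n}(\Q\xi)_k=o_P(\sqrt n),\qquad
\sum_{k\le n}(\Q e)_k=o_P(\sqrt n).
\end{equation}

Since $\norm{r_k}\le C\norm{x_k}^{1+\gamma}$ and $x_k\to0$, there is an almost surely finite $C'$ with $\norm{\A r}_{2,n}\le C'+\frac12\norm x_{2,n}$ for all $n$. Take norms in~\eqref{eq:decomp} and absorb this term. By~\eqref{eq:three} and Lemma~\ref{lem:energy},
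\[
\norm x_{2,n}^2=O_P(n^{\eta+\epsilon}).
\]

Now assume $\eta<\gamma/(1+\gamma)$. For small $\epsilon$, H\"older's inequality gives
\[
\norm{\A r}_{1,n}\lesssim\sum_{k\le n}\norm{x_k}^{1+\gamma}
\le n^{(1-\gamma)/2}\norm x_{2,n}^{1+\gamma}=o_P(\sqrt n).
\]
Substitute $\A\xi=H^{-1}(\xi-\Q\xi)$ into~\eqref{eq:decomp}, sum, and use~\eqref{eq:three}. This yields
\[
\sum_{k\le n}x_k=-H^{-1}\sum_{k\le n}\xi_k+o_P(\sqrt n).
\]
The martingale differences $(\xi_k-G(0;W_k))\ind{\norm{x_k}\le1}$ have second moments at most $C\,\E\min\{\norm{x_k}^2,1\}$, which tends to zero. Their partial sums are thus $o_P(\sqrt n)$. The indicator is eventually $1$, so we may replace $\xi_k$ by $G(0;W_k)$ in the last display.\qed

\subsection{Proof of Corollary~\ref{cor:proc}}

By hypothesis, $\sum_{i<k}\ind{M_i>k-i}\le p$. If the delays are identically distributed, take expectations and let $k\to\infty$ to get $\E M_1\le p+1$. Assumption~A then holds with $\tau=1$.

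Suppose instead that $M_k\le Ck$. Apart from finiteness of the delays, the proof of Theorem~\ref{thm:nonlinear} uses Assumption~A(i) only for the count~\eqref{eq:count} and for the bound on $\E\norm{e_k'}$. We verify both directly, with $\tau=1$ and $s=2$.

For $D\ge2$, each member of $I_{m,D}$ is pending at no fewer than $D/2$ times, all below $2(C+1)m$. Hence $|I_{m,D}|\lesssim m/D$, a bound that is trivial for $D=1$. Next, a gradient pending at time $k$ has index above $k/(C+1)$, so $\norm{e_k'}\lesssim\alpha_k\max_{i<k}\norm{g_i'}$. Uniform integrability gives $\E\max_{i<k}\norm{g_i'}^2=o(k)$, and so $\E\norm{e_k'}=o(k^{1/2-\beta})$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

In both constructions $x_1=x\opt=0$ and $E^{ki}=\ind{k\ge i+M_i}$.

\paragraph{Case (a)}
We will choose integers $1=n_0<n_1<\cdots$. Put $q_0=\frac12$ and $w_0=1$, and for $j\ge1$ put
\[
q_j=\min\{\Psi(n_j),q_{j-1}/2\},\qquad w_j=2^{-j}q_j^{-1/s}.
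\]
A sample consists of a uniform sign $\sigma$ and an independent level $N$, where $\P(N=j)=q_j$ for $j\ge1$ and the remaining mass is at $0$. Let $V=\sigma w_N$ and $F(x;W)=\frac12(x+V)^2$. Then $\E V=0$ and $\E|V|^s\le2$, so Assumptions~B and~C hold and $\E V^2\le2$. The delay of a sample is $n_N$ if $\sigma=1$, and is $1$ otherwise. For $n_{j-1}<l\le n_j$,
\[
\P(M_k\ge l)=\tfrac12\sum_{i\ge j}q_i\le q_j\le\Psi(l).
\]

Fix $j\ge1$, and write $n=n_j$, $B=n_{j-1}$, $\chi_k=\ind{M_k\le B}$ and $\pi=\E\chi_k\in[\frac12,1]$. A gradient with $\chi_k=0$ does not affect $x_1,\dots,x_n$. The others pull the iterates toward
\[
b=-\frac{\E[\chi_kV_k]}\pi=\frac1{2\pi}\sum_{i\ge j}q_iw_i,\qquad 2^{-j-1}q_j^\theta\le b\le4.
\]
We claim that
\begin{equation}\label{eq:claim}
\norm{\sqrt n(\bar x_n-b)}_{L^2}\le C_B,
\end{equation}
where $C_B$ denotes constants that depend only on $B$, $\alpha$ and $\beta$.

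Let $z_k=-\sum_{i<k}\alpha_i\chi_ig_i$, $a_k=\E(z_k-b)^2$ and $X_k=2+\max_{i\le k}\E x_i^2$. We can write $\chi_kg_k=\pi(x_k-b)+\varepsilon_k$, where the $\varepsilon_k$ are martingale differences with $\E\varepsilon_k^2\le\E g_k^2\le X_k$. For $k\le n$, the difference $x_k-z_k$ involves only the last $B$ gradients, so $\E(x_k-z_k)^2\le C_B\alpha_k^2X_k$. Also,
\[
z_{k+1}-b=(1-\pi\alpha_k)(z_k-b)-\pi\alpha_k(x_k-z_k)-\alpha_k\varepsilon_k.
\]
For $k\le n$ with $\alpha_k\le1$, convexity of the square gives
\begin{equation}\label{eq:rec-a}
a_{k+1}\le(1-\alpha_k/2)a_k+C_B\alpha_k^2X_k,\qquad
\E x_k^2\le3(a_k+16+C_B\alpha_k^2X_k).
\end{equation}
Both $\norm{x_k}_{L^2}$ and $\norm{z_k}_{L^2}$ are at most $\sum_{i<k}\alpha_iX_i^{1/2}$. Thus any fixed number of initial values of $a_k$ and $X_k$ are bounded independently of the construction. Absorbing the last term of the second inequality in~\eqref{eq:rec-a} gives $X_k\le C_B(1+\max_{i\le k}a_i)$. Since $\sum\alpha_k^2<\infty$, the first inequality then gives $X_k\le C_B$ for $k\le n$. By~\eqref{eq:chung}, $a_k\le C_B\alpha_k$ for $k\le n+1$. Finally,
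\[
\pi\sum_{k\le n}(x_k-b)=\sum_{k\le n}\frac{(z_k-b)-(z_{k+1}-b)}{\alpha_k}-\sum_{k\le n}\varepsilon_k.
\]
By~\eqref{eq:parts}, the right side has $L^2$ norm at most $C_B(n^{\beta/2}+n^{1/2})$. This proves~\eqref{eq:claim}.

By hypothesis, $\sqrt l\min\{\Psi(l),q_{j-1}/2\}^\theta$ is unbounded in $l$. We can therefore choose $n_j$ inductively so that $2^{-j-1}\sqrt{n_j}\,q_j^\theta\ge j(1+C_B)$, with $C_B$ as in~\eqref{eq:claim}. Chebyshev's inequality gives $\P(\sqrt{n_j}\,\bar x_{n_j}\le j)\le j^{-2}$, which rules out tightness.

\paragraph{Case (b)}
Define
\[
\Gamma(\sigma,s')=3\sigma-2\beta-2(1-1/s')\max\{\sigma(1+\tau)-1,0\}.
\]
If $\beta\le\frac1{1+\tau}$, then $\Gamma(\beta,s)=\beta>\frac12$. Otherwise the larger of $\Gamma(\frac1{1+\tau},s)$ and $\Gamma(\beta,s)$ is $\beta-\nu(\beta(1+\tau)-1)$, which exceeds $\frac12$ because $\beta<\beta\opt$. By continuity, we can fix $\sigma\in(0,\beta)$ and $s'>s$ with $\Gamma:=\Gamma(\sigma,s')>\frac12$.

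Let $W$ be symmetric with $\P(W>t)=\frac12t^{-s'}$ for $t\ge1$, and let
\[
F(x;w)=\tfrac12x^2+\tfrac12(x-\sin x)+wx.
\]
Then $f'(x)=x+r(x)$ with $r(x)=\frac12(1-\cos x)\ge0$, and $\frac12\le f''\le\frac32$. Assumptions~B and~C hold with $\gamma=1$.

All delays equal $1$ except during \emph{episodes}, which begin at times $n_j$ with $n_{j+1}>3n_j$. For the episode at $n=n_j$, put
\[
D=\lfloor n^\sigma\rfloor,\qquad q=\tfrac12\min\{1,nD^{-1-\tau}\},\qquad t=(2q)^{-1/s'},
\]
so that $\P(W>t)=q$. Choose $J=[a,a+D)$ uniformly among $\lfloor n/D\rfloor$ disjoint integer intervals in $[n,2n)$. These choices are independent of each other and of the samples, and are included in $\F_0$. If $i\in J$ and $W_i>t$, set $M_i=a+D-i$. Then $M_i\le D$ and $\P(M_i\ge2)\le2qD/n\le D^{-\tau}$, so the required tail bound holds.

Put $\mu=\E[W\ind{W>t}]\asymp q^{1-1/s'}$ and $\Delta=\alpha_nD\mu$. As $n\to\infty$,
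\begin{equation}\label{eq:scales}
D\Delta^2\asymp n^\Gamma,\qquad \alpha_nD\to0,\qquad \Delta\to0,\qquad \sqrt{\alpha_n}=o(\Delta).
\end{equation}
Let $\hat x$ be the run with the same samples and only the first $j-1$ episodes. It has finite second moments and eventually satisfies $\E\hat x_{k+1}^2\le(1-\alpha_k/2)\E\hat x_k^2+\alpha_k^2\E W^2$. By~\eqref{eq:chung}, we can choose $n_j$ so large that $\alpha_k\le\frac12$ and $\E\hat x_k^2\le C\alpha_k$ for all $k\ge n_j$, with $C$ independent of $j$.

We condition on $a$; the estimates below are uniform in $a$. Define $y_k$ and $e_k$ as in the proof of Theorem~\ref{thm:nonlinear}. Then $y_k=\hat x_k$ for $n\le k\le a$. Within $[n,3n]$, the error $e_k$ vanishes outside $J$, and
\begin{equation}\label{eq:e-b}
e_k=\sum_{i=a}^{k-1}\alpha_i\ind{W_i>t}\,(W_i+f'(x_i))\qquad(k\in J).
\end{equation}
Let $d_k=\E|y_k-\hat x_k|$ and $\bar e=\max_{k\in J}\E|e_k|<\infty$. The bounds on $f''$ give
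\begin{equation}\label{eq:d}
d_{k+1}\le(1-\alpha_k/2)d_k+\tfrac32\alpha_k\E|e_k|\qquad(n\le k<3n).
\end{equation}
Hence $d_k\lesssim\alpha_nD\bar e$ and $\E|x_k|\lesssim\sqrt{\alpha_n}+\bar e$. By~\eqref{eq:e-b}, $\bar e\le\Delta+C\alpha_nD(\sqrt{\alpha_n}+\bar e)$. Thus $\bar e\le2\Delta$ for large $j$, and $d_k=o(\Delta)$.

In~\eqref{eq:e-b}, the terms involving $f'$ have total expected size $o(\Delta)$. The remaining sum has mean $\mu\sum_{i=a}^{k-1}\alpha_i$ and standard deviation $O(\alpha_n\sqrt D)=o(\Delta)$. Consequently
\[
\max_{k\in J}\ \E\Big|x_k-\mu\sum_{i=a}^{k-1}\alpha_i\Big|=o(\Delta).
\]
For $k\in J$ with $k\ge a+D/2$, we have $\Delta/4\le\mu\sum_{i=a}^{k-1}\alpha_i\le\Delta$. By Markov's inequality, with probability tending to one, at least $D/4$ of these iterates lie in $[\Delta/8,2\Delta]$. On this event,
\begin{equation}\label{eq:bias}
\sum_{k=n}^{3n-1}r(x_k)\ge cD\Delta^2\ge c'n^\Gamma.
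\end{equation}

It remains to check that this bias is not cancelled. We have
\begin{equation}\label{eq:sum-b}
\sum_{k=n}^{3n-1}x_k=\sum_{k=n}^{3n-1}\frac{y_k-y_{k+1}}{\alpha_k}-\sum_{k=n}^{3n-1}W_k-\sum_{k=n}^{3n-1}r(x_k).
\end{equation}
Summing~\eqref{eq:d} gives $\sum_{k=n}^{3n-1}d_k\lesssim D\Delta$. Iterating it over $[2n,3n)$ gives $d_{3n}\lesssim\exp(-cn^{1-\beta})$. By~\eqref{eq:parts}, the first sum on the right of~\eqref{eq:sum-b} therefore has expected size $O(n^{\beta/2}+n^{\beta-1}D\Delta)$. Since $\mu\lesssim q^\theta$ and $\tau\theta\ge\frac12$,
\[
n^{\beta-1}D\Delta\lesssim n^{-1}D^2(nD^{-1-\tau})^\theta\le n^{\theta-1}D^{3/2-\theta}\le\sqrt n.
\]
So the first two sums on the right of~\eqref{eq:sum-b} are $O_P(\sqrt n)$. By~\eqref{eq:bias}, $n^{-1/2}\sum_{k=n}^{3n-1}x_k\to-\infty$ in probability along $n=n_j$. This is incompatible with tightness of $\sqrt n\,\bar x_n$.\qed

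\section{Discussion and conclusions}

With finite-variance gradients, a delay tail of order $1/l$ is exactly what the averaged lock-free method needs in order to be efficient on every problem in the class considered. Up to this threshold, asynchrony does not restrict the stepsize exponent. Heavier tails require more noise moments and faster decay of the stepsizes.

Three questions remain. For $\tau<1$, we have not decided the single value $\beta=\beta\opt(\tau,s)$. Our counterexamples use delays that depend on the samples, as the model of~\cite{DCR} permits, and sample-independent delays may allow heavier tails. Finally, the lower bounds concern the plain average of the iterates~\eqref{eq:iter}, so a modified method might avoid the restriction on $\beta$.

\appendix

\section{Technical proofs for Theorem~\ref{thm:nonlinear}}\label{app:lemmas}

We have $\norm{I-\alpha_lH}^2\le1-2\lambda\alpha_l+\norm H^2\alpha_l^2$ and $\sum\alpha_l^2<\infty$. Hence, for a suitable $c$ in the definition of $\phi$, $\norm{\Phi_{k,j}}\lesssim\phi_{k,j}$ for $j\le k$, and $\norm{\Phi_{k,j+1}}\lesssim\phi_{k,j}$ for $j<k$. We also use the identity
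\begin{equation}\label{eq:phi}
\Phi_{k,j+1}-\Phi_{k,j}=\alpha_jH\Phi_{k,j+1}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:linear}}

Summability of $v$ follows from~\eqref{eq:kernel}. By the same estimate, the kernel $\alpha_j\phi_{k,j}\ind{j<k}$ has bounded row and column sums. This gives (a), by the Schur test when $p=2$.

In (b), orthogonality and~\eqref{eq:kernel} give $\E\norm{(\A z)_k}^2\lesssim\sum_{j<k}\alpha_j^2\phi_{k,j}\lesssim\alpha_k$. As $\beta<1$, it follows that $\E\norm{(\A z)_k}=o(k^{1/2-\beta})$. The same bound holds in (c), by~\eqref{eq:kernel} with $a=\frac12-2\beta$ and the superpolynomial decay of $\phi_{k,j}$ for fixed $j$.

In either case, $w=\A z$ satisfies $w_1=0$ and $(\Q z)_k=(w_{k+1}-w_k)/\alpha_k$. By~\eqref{eq:parts},
\[
\E\Big\|\sum_{k\le n}(\Q z)_k\Big\|\lesssim n^\beta\E\norm{w_{n+1}}+\sum_{k\le n}k^{\beta-1}\E\norm{w_k}=o(\sqrt n).
\]
This proves (b) and (c).\qed

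\subsection{Proof of Lemma~\ref{lem:window}}

We repeatedly use the following observation. If $X_m\ge0$ and $\E X_m\lesssim m\log(2m)$, then $X_m\lessapprox m$, because $\sum_m m^{-1-\epsilon}\E X_m<\infty$ over dyadic $m$.

\emph{Counting delays.} By Assumption~A(i), the probability that some $i\in[m,2m)$ has $M_i>m^{2/\tau}$ is at most $M/m$. Almost surely this happens for only finitely many $m$, and each of these has finitely many nonempty classes. Also, $\E\sum_{D\le m^{2/\tau}}D^\tau|I_{m,D}|\lesssim m\log(2m)$. Therefore
\begin{equation}\label{eq:count}
|I_{m,D}|\lessapprox mD^{-\tau}.
\end{equation}
Nonempty classes thus have $D\lessapprox m^{1/\tau}$, which proves the first assertion. Under the second alternative of Assumption~A(ii), the same argument gives $D\lessapprox m^{1/2}$ for nonempty classes.

\emph{The case $D>m$.} There is a single window, and $\sum_{i<2m}Z_i^s\lessapprox m$ by~\eqref{eq:Z}. H\"older's inequality and $2\theta\tau\ge1$ give
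\[
T_{m,D}\lessapprox(mD^{-\tau})^{2\theta}m^{2/s}\le m^2/D.
\]
Hence $T_{m,D}\lessapprox m$ and $\alpha_m^2D^\beta T_{m,D}\lessapprox m^{1-\beta}$, which imply both bounds.

\emph{The case $D\le m$.} Let $N_J=|J\cap I_{m,D}|$. Truncating at $D^{1/s}$ and applying H\"older's inequality,
\begin{equation}\label{eq:split}
S_J\le N_J^\theta(DY_J)^{1/s}+U_J,
\end{equation}
where
\[
Y_J=\sum_{i\in J}\min\{Z_i^s/D,1\},\qquad
U_J=\sum_{i\in J}Z_i\ind{Z_i^s>D}.
\]
Both sums run over the whole window. We can therefore bound them using only~\eqref{eq:Z}, whatever the dependence between delays and samples.

Since $e^y\le1+2y$ on $[0,1]$, successive conditioning gives $\E e^{Y_J}\le(1+2/D)^D\le e^2$. Thus $\P(Y_J>3\log(2m))\le e^2(2m)^{-3}$. For each $m$ there are fewer than $2m$ windows over all $D\le m$. The Borel--Cantelli lemma gives $Y_J\lessapprox1$.

Each term of $U_J$ has conditional mean at most $D^{1/s-1}\le D^{-1/2}$, and conditional second moment at most $1$. Expanding the square gives $\E U_J^2\le2D$. Hence $\E\sum_{D\le m}\sum_JU_J^2\lesssim m\log(2m)$, and so $\sum_JU_J^2\lessapprox m$.

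By~\eqref{eq:count}, $\sum_JN_J\lessapprox mD^{-\tau}$ and $N_J\lessapprox D\min\{1,mD^{-1-\tau}\}$. Since $2\theta\ge1$, squaring and summing~\eqref{eq:split} yields
\[
T_{m,D}\lessapprox m+h(D),\qquad h(D)=mD^{1-\tau}\min\{1,mD^{-1-\tau}\}^{2\theta-1}.
\]
Regard $D$ as a real variable, and let $D_0=m^{1/(1+\tau)}\le m^\beta$. The function $h$ is nondecreasing on $[1,D_0]$. On $[D_0,m]$ it equals $m^{2\theta}D^{2-2\theta(1+\tau)}$, which is nonincreasing because $2\theta\ge1$ and $2\theta\tau\ge1$. Hence $h\le h(D_0)=m^{2/(1+\tau)}$, which gives the first bound.

The function $\min\{D,m^\beta\}h(D)$ is increasing up to $D_0$, is a multiple of a power of $D$ on $[D_0,m^\beta]$, and is nonincreasing afterward. Its maximum is attained at $D_0$ or at $m^\beta$, and equals
\[
\max\{m^{3/(1+\tau)},m^{3\beta-2\theta\delta}\}=m^{3\beta-\nu\delta}.
\]
Thus $\alpha_m^2\min\{D,m^\beta\}T_{m,D}\lessapprox m^{1-\beta}+m^{\beta-\nu\delta}$, which is the second bound.\qed

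\subsection{Proof of Lemma~\ref{lem:as}}

\emph{The delay error.} The members of $I_{m,D}$ pending at time $k$ lie in $(k-2D,k)$, an interval that meets at most three windows. By Lemma~\ref{lem:window},
\[
\sup_k\sum_{\substack{m\le i<2m\\ i\text{ pending at }k}}\alpha_iZ_i
\le\alpha_m\sum_D\sqrt{3T_{m,D}}\lessapprox m^{1/(1+\tau)-\beta}.
\]
These suprema are almost surely summable over dyadic $m$. For each fixed $m$, the inner sum vanishes for large $k$. Dominated convergence therefore gives $\norm{e_k}=o(\rho_k^\kappa)$ almost surely.

\emph{The noise.} The martingale $\sum_i\alpha_i\xi_i/\rho_i^\kappa$ is bounded in $L^2$, so it converges. Hence, almost surely,
\[
\varepsilon_j:=\sup_{b\ge a\ge j}\Big\|\sum_{i=a}^b\alpha_i\xi_i/\rho_i^\kappa\Big\|\to0.
\]
Let $t_{j,k}=\sum_{i=j}^{k-1}\alpha_i\xi_i$. Since $\rho_i$ is nondecreasing, summation by parts gives $\norm{t_{j,k}}\le\varepsilon_j\rho_k^\kappa$. A second summation by parts, with~\eqref{eq:phi}, shows that $u=\A\xi$ satisfies
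\[
u_k=\Phi_{k,1}t_{1,k}+\sum_{j<k}\alpha_jH\Phi_{k,j+1}t_{j,k}.
\]
By~\eqref{eq:kernel}, $\norm{u_k}=o(\rho_k^\kappa)$.

\emph{A pathwise recursion.} Fix a path on which both estimates hold. Let $z_k=y_k+u_k$ and $\zeta_k=\max\{1,\norm{z_1},\dots,\norm{z_k}\}$. Then $\norm{x_k-z_k}=\norm{e_k-u_k}=o(\rho_k^\kappa)$. In particular $\rho_k\le C+\zeta_k+\rho_k/2$ for a path-dependent $C$, so $\rho_k=O(\zeta_k)$. As $R$ is Lipschitz,
\[
z_{k+1}=z_k-\alpha_k(R(z_k)+b_k),\qquad
b_k=R(x_k)-R(z_k)+Hu_k=o(\zeta_k^\kappa).
\]
Assumption~D gives $\norm{R(z_k)}\lesssim\zeta_k^\kappa$. Hence $\norm{z_{k+1}-z_k}=O(\alpha_k\zeta_k^\kappa)$, and
\[
\norm{z_{k+1}}^2\le\norm{z_k}^2-2\lambda\alpha_k\min\{\norm{z_k}^2,\norm{z_k}^{1+\kappa}\}+o(\alpha_k\zeta_k^{1+\kappa}).
\]
Fix $t\in(0,\frac12)$. When $\norm{z_k}\ge t\zeta_k$, the minimum is at least $t^2\zeta_k^{1+\kappa}$. So for all large $k$,
\begin{align*}
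\norm{z_k}\ge t\zeta_k&\ \Longrightarrow\ \norm{z_{k+1}}^2\le\norm{z_k}^2-\lambda t^2\alpha_k,\\
\norm{z_k}<t\zeta_k&\ \Longrightarrow\ \norm{z_{k+1}}\le2t\zeta_k.
\end{align*}
In both cases $\zeta_{k+1}=\zeta_k$, so $\zeta_k$ is eventually a constant $\zeta$. Because $\sum\alpha_k=\infty$, the same implications give $\limsup\norm{z_k}\le2t\zeta$. Letting $t\downarrow0$ shows that $z_k\to0$. Finally $\rho_k$ is bounded, so $x_k-z_k\to0$.\qed

\subsection{Proof of Lemma~\ref{lem:energy}}

By Lemma~\ref{lem:as}, $\norm{g_i}\le CZ_i$ with $C$ almost surely finite. Constants in this proof may depend on the path, but not on $m$ or $D$. Let $e^{m,D}$ be the part of $e$ contributed by indices in $I_{m,D}$, and write $\Lambda=\Lambda_{m,D}$. We show that
\begin{equation}\label{eq:class}
\norm{\Q e^{m,D}}_{2,\infty}^2\lessapprox\alpha_m^2\min\{D,\Lambda\}\,T_{m,D}.
\end{equation}

At any time, at most three windows contribute to $e^{m,D}$, and each window contributes at no more than $3D$ times. By Lemma~\ref{lem:linear}(a),
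\[
\norm{\Q e^{m,D}}_{2,\infty}^2\lesssim\norm{e^{m,D}}_{2,\infty}^2\lesssim\alpha_m^2D\,T_{m,D}.
\]
This proves~\eqref{eq:class} when $D\le\Lambda$. It also proves it under the second alternative of Assumption~A(ii), since nonempty classes then have $D\lessapprox m^{1/2}\le\Lambda$.

Now assume the first alternative and $D>\Lambda$. Since $e_1^{m,D}=0$, identity~\eqref{eq:phi} gives
\[
(\Q e^{m,D})_k=\sum_{j=2}^k\Phi_{k,j}\,(e_j^{m,D}-e_{j-1}^{m,D}).
\]
Let $a_j=\norm{e_j^{m,D}-e_{j-1}^{m,D}}$, which vanishes for $j>4\max\{m,D\}$. For $j\le j'\le4\max\{m,D\}$, estimate~\eqref{eq:kernel} and $(j')^\beta\le4\Lambda\le4D$ give
\[
\sum_{k\ge j'}\phi_{k,j}\phi_{k,j'}\le\phi_{j',j}\sum_{k\ge j'}\phi_{k,j'}\lesssim\Lambda e^{-c(j'-j)/D}.
\]
Expanding the square, we get
\[
\norm{\Q e^{m,D}}_{2,\infty}^2\lesssim\Lambda\sum_{j,j'}a_ja_{j'}e^{-c|j-j'|/D}.
\]
Number the windows $J_0,J_1,\dots$ from the left. The increments due to $J_w$ occur at times in $[m+wD,m+(w+3)D]$. Each coordinate of each gradient enters or leaves $e$ at most $K+1$ times, so these increments have total norm $O(\alpha_mS_{J_w})$. The last display is thus bounded by a constant multiple of
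\[
\Lambda\alpha_m^2\sum_{w,w'}S_{J_w}S_{J_{w'}}e^{-c|w-w'|}\lesssim\Lambda\alpha_m^2T_{m,D}.
\]
This proves~\eqref{eq:class}.

Classes with $m>n$ do not affect the first $n$ terms of $\Q e$. The triangle inequality, \eqref{eq:class} and Lemma~\ref{lem:window} give, for every $\epsilon>0$,
\[
\norm{\Q e}_{2,n}\le\sum_{m\le n}\sum_D\norm{\Q e^{m,D}}_{2,\infty}\lesssim\sum_{m\le n}m^{(\eta+\epsilon)/2}\lesssim n^{(\eta+\epsilon)/2},
\]
because $m$ is dyadic and $\eta>0$.\qed

\subsection{Proof of Lemma~\ref{lem:mean}}

We have
\[
\norm{g_i'}\le\norm{G(0;W_i)}+\norm{g_i-G(0;W_i)}\ind{\norm{x_i}\le1}.
\]
The first terms on the right are identically distributed and lie in $L^s$. The second have $s$th moments at most $C\,\E\min\{\norm{x_i}^s,1\}$, which tends to zero by Lemma~\ref{lem:as}. This proves uniform integrability.

Since $\sup_i\P(M_i>l)\to0$, the nonincreasing function
\[
\omega(l)=\sup_i\norm{g_i'\ind{M_i>l}}_{L^s}
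\]
tends to zero. By H\"older's inequality and $\tau\theta\ge\frac12$,
\[
\E\norm{e_k'}\le\sum_{i<k}\alpha_i\,\omega(k-i)\,\P(M_i>k-i)^\theta
\lesssim\sum_{i<k}i^{-\beta}\,\frac{\omega(k-i)}{\sqrt{k-i}}.
\]
The terms with $i\le k/2$ sum to $O(\omega(k/2)k^{1/2-\beta})$. The others sum to $O(k^{-\beta}\sum_{l\le k}\omega(l)l^{-1/2})$. Both quantities are $o(k^{1/2-\beta})$.\qed

\section{The remainder condition}\label{app:holder}

We show that two continuous derivatives cannot replace~\eqref{eq:holder}, even for the serial method. Given $\beta\in(\frac12,1)$, choose $\gamma\in(0,1)$ with $\beta<\frac1{1+\gamma}$. Let $W$ be a uniform sign, and let
\[
\nabla F(x;W)=x+r(x)+W,\qquad r(x)=\tfrac14\tanh(|x|^{1+\gamma}).
\]
Then $f\in C^2$ and $\frac12\le f''\le\frac32$. Take $x_1=0$ and $\alpha=\frac14$. The iteration has the form $x_{k+1}=(1-\alpha_kh_k)x_k-\alpha_kW_k$, with $h_k\in[\frac12,\frac32]$ determined by $x_k$. Hence
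\begin{gather*}
(1-3\alpha_k)\E x_k^2+\alpha_k^2\le\E x_{k+1}^2\le(1-\alpha_k/2)\E x_k^2+\alpha_k^2,\\
\E x_{k+1}^4\le(1-\alpha_k/2)\E x_k^4+6\alpha_k^2\E x_k^2+\alpha_k^4.
\end{gather*}
Induction gives $\E x_k^2\ge c\alpha_k$ for $k\ge2$, and~\eqref{eq:chung} gives $\E x_k^2\lesssim\alpha_k$ and $\E x_k^4\lesssim\alpha_k^2$. By the Paley--Zygmund inequality, $\P(|x_k|\ge c\sqrt{\alpha_k})\ge c$ for $k\ge2$. Thus the mean and the $L^2$ norm of $\sum_{k\le n}r(x_k)$ are both of order $n^{1-\beta(1+\gamma)/2}$. By the same inequality, the sum is at least of this order with probability bounded away from zero. On the other hand, \eqref{eq:parts} gives $\sum_{k\le n}x_k=-\sum_{k\le n}r(x_k)+O_P(\sqrt n)$. Since $1-\beta(1+\gamma)/2>\frac12$, the sequence $\sqrt n\,\bar x_n$ is not tight.

\begin{thebibliography}{99}

\bibitem{AD} A.~Agarwal and J.~C. Duchi. Distributed delayed stochastic optimization. In \emph{Advances in Neural Information Processing Systems 24}, 2011.

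\bibitem{Arjevani} Y.~Arjevani, O.~Shamir, and N.~Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. In \emph{Algorithmic Learning Theory}, 2020.

\bibitem{BT} D.~P. Bertsekas and J.~N. Tsitsiklis. \emph{Parallel and Distributed Computation: Numerical Methods}. Prentice-Hall, 1989.

\bibitem{Cohen} A.~Cohen, A.~Daniely, Y.~Drori, T.~Koren, and M.~Schain. Asynchronous stochastic optimization robust to arbitrary delays. In \emph{Advances in Neural Information Processing Systems 34}, 2021.

\bibitem{Dahan} T.~Dahan, R.~Reshef, S.~Goldstein, and K.~Y. Levy. Bringing order to asynchronous SGD: towards optimality under data-dependent delays with momentum. arXiv:2605.02043, 2026.

\bibitem{DCR} J.~C. Duchi, S.~Chaturapruek, and C.~R\'e. Asynchronous stochastic convex optimization. arXiv:1508.00882, 2015.

\bibitem{Koloskova} A.~Koloskova, S.~U. Stich, and M.~Jaggi. Sharper convergence guarantees for asynchronous SGD for distributed and federated learning. In \emph{Advances in Neural Information Processing Systems 35}, 2022.

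\bibitem{Leblond} R.~Leblond, F.~Pedregosa, and S.~Lacoste-Julien. Improved asynchronous parallel optimization analysis for stochastic incremental methods. \emph{Journal of Machine Learning Research}, 19, 2018.

\bibitem{Manegueu} A.~G. Manegueu, C.~Vernade, A.~Carpentier, and M.~Valko. Stochastic bandits with arm-dependent delays. In \emph{International Conference on Machine Learning}, 2020.

\bibitem{Mania} H.~Mania, X.~Pan, D.~Papailiopoulos, B.~Recht, K.~Ramchandran, and M.~I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. \emph{SIAM Journal on Optimization}, 27(4), 2017.

\bibitem{Mishchenko} K.~Mishchenko, F.~Bach, M.~Even, and B.~Woodworth. Asynchronous SGD beats minibatch SGD under arbitrary delays. In \emph{Advances in Neural Information Processing Systems 35}, 2022.

\bibitem{Niu} F.~Niu, B.~Recht, C.~R\'e, and S.~J. Wright. Hogwild!: a lock-free approach to parallelizing stochastic gradient descent. In \emph{Advances in Neural Information Processing Systems 24}, 2011.

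\bibitem{PJ} B.~T. Polyak and A.~B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM Journal on Control and Optimization}, 30(4):838--855, 1992.

\bibitem{Redder} A.~Redder, A.~Ramaswamy, and H.~Karl. Stability and convergence of distributed stochastic approximations with large unbounded stochastic information delays. arXiv:2305.07091, 2023.

\bibitem{Ruppert} D.~Ruppert. Efficient estimations from a slowly convergent Robbins--Monro process. Technical report, Cornell University, 1988.

\bibitem{SK} S.~U. Stich and S.~P. Karimireddy. The error-feedback framework: SGD with delayed gradients. \emph{Journal of Machine Learning Research}, 21, 2020.

\bibitem{Tsitsiklis} J.~N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. \emph{Machine Learning}, 16:185--202, 1994.

\bibitem{Zhou} Z.~Zhou, P.~Mertikopoulos, N.~Bambos, P.~W. Glynn, and Y.~Ye. Distributed stochastic optimization with large delays. arXiv:2107.02919, 2021.

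\end{thebibliography}

\end{document}
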